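# The ergodic Bellman equation of a single product manufacturing system: an exact solvability condition for nonconvex coercive costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single product manufacturing system whose capacity and positive demand are driven by a finite irreducible Markov chain and are not identically equal. The production cost is convex. The inventory cost is any nonnegative continuous function tending to infinity. The ergodic Bellman equation has a solution bounded below if and only if mean capacity exceeds mean demand and the backlog cost is integrable against an explicit exponential weight. An optimal stationary feedback then exists. If, moreover, demand exceeds capacity in some state, such a solution is unique up to a constant at the optimal cost, and the normalized discounted values converge to it. For several products, with mean demand interior to the mean production set and $\log(1+h)$ Lipschitz for the inventory cost $h$, such a solution exists exactly when the optimal cost is finite.

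2020 Mathematics Subject Classification. Primary 93E20, Secondary 49L25, 90B30.

## 1 Introduction

We determine when the first order system

$$\lambda=F_i\Big(\frac{\partial v}{\partial x}(x,i)\Big)-r_i\frac{\partial v}{\partial x}(x,i)+Av(x,i)+h(x),\qquad x\in\mathbb R,\ i\in Z,\tag{1}$$

has a continuous viscosity solution $(v,\lambda)$ with $v$ bounded below. The operator $Av(x,i)=\sum_{j\ne i}q_{ij}[v(x,j)-v(x,i)]$ generates an irreducible Markov chain $z(t)$ on $Z=\{1,\dots,d\}$, with equilibrium distribution $\pi$. In state $i$ the demand rate is $r_i>0$, the capacity is $k_i\ge0$, and the production cost $c_i:[0,k_i]\to[0,\infty)$ is convex and continuous. We put $F_i(\xi)=\min_{0\le p\le k_i}\{p\xi+c_i(p)\}$.

System (1) is the Bellman equation of the following problem. A *control* is any process with $0\le p(t)\le k_{z(t)}$ that is progressively measurable for the filtration of the chain. The inventory and the running cost are given by

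$$\dot x(t)=p(t)-r_{z(t)},\qquad \ell(t)=h(x(t))+c_{z(t)}(p(t)).\tag{2}$$

The optimal ergodic cost is

$$\lambda^*=\inf\ \liminf_{T\to\infty}\frac1T\,E\int_0^T\ell(t)\,dt,\tag{3}$$

where the infimum runs over all controls and all initial states. The discounted value is

$$u_\alpha(x,i)=\inf_{p(\cdot)}E_{x,i}\int_0^\infty e^{-\alpha t}\ell(t)\,dt.\tag{4}$$

Ohashi [11] solved (1) for $r_i=i$, $k_i=k>d$, $c_i=0$ and convex $h$ of polynomial growth. For superlinear $h$ he also found a control that is optimal among those satisfying a moment bound. Models in which demand can exceed capacity go back to Bielecki and Kumar [7]. Sethi, Suo, Taksar and Zhang [13] treated convex costs of polynomial growth when mean capacity exceeds demand. The convex theory was extended to several products in [12], and to random demand by Duncan, Pasik-Duncan and Stettner [9]; see also [14]. The general theory of Costa and Dufour [8] for piecewise deterministic processes does not apply, since there the control does not act on the flow. Nonconvex costs are treated in [2], [3], but with nondegenerate noise.

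Our purpose is to remove the convexity of $h$ and to replace sufficient conditions by an exact one. Put $b_i=k_i-r_i$, and let $\kappa(s)$ be the Perron eigenvalue of $A-s\,\mathrm{diag}(b)$. The function $\kappa$ is convex, with $\kappa(0)=0$ and $\kappa'(0)=-\pi b$ [4, Ch. XI]. When $\pi b>0$, set

$$\theta=\theta(b)=\sup\{s>0:\kappa(s)<0\}.$$

If all $b_i\ge0$, then $\kappa$ is nonincreasing and $\theta=\infty$. Otherwise $\kappa(s)\to\infty$, and $\theta$ is the unique positive zero of $\kappa$, the Lundberg exponent. The condition is

$$\pi b>0\qquad\text{and}\qquad I(h):=\int_{-\infty}^0h(x)e^{\theta x}\,dx<\infty,\tag{5}$$

where $I(h)=0$ if $\theta=\infty$. We prove that (5) is necessary and sufficient whenever $b\ne0$ and $h$ is continuous, nonnegative and coercive. It puts no restriction on the growth of the holding cost. To our knowledge this criterion, and the uniqueness theorem of §3, are new even for convex $h$.

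We use the vanishing discount method, as in [6], [11], [13]. The estimates that convexity supplies there are replaced by matching upper and lower bounds for the time spent near each backlog level. The Lundberg martingale is classical [4], and averaging the equation against $\pi$ is taken from [11]. For nondegenerate diffusions, uniqueness at $\lambda^*$ through hitting times and examples of solutions with $\lambda>\lambda^*$ are known [1], [3]. We adapt that hitting time argument.

Existence is proved in §2. In §3 we study uniqueness, the possible values of $\lambda$, and convex solutions. The control problem is solved in §4, and several products are treated in §5. Examples are given in §6.

## 2 Existence

We make the following assumptions:

$$h\text{ is continuous and nonnegative, and }h(x)\to\infty\text{ as }|x|\to\infty,\tag{6}$$

$$b_i\ne0\text{ for some }i.\tag{7}$$

**Theorem 2.1** *Assume (6) and (7). The following are equivalent:*

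*(a) equation (1) has a solution $(v,\lambda)$ with $v$ bounded below;*

*(b) $\lambda^*<\infty$;*

*(c) condition (5) holds.*

*In this case $\alpha u_\alpha\to\lambda^*$ locally uniformly as $\alpha\to0$. The family $\{u_\alpha-\min u_\alpha\}_{0<\alpha\le1}$ is relatively compact for locally uniform convergence. Each of its limit points as $\alpha\to0$ has minimum $0$ and solves (1) with $\lambda=\lambda^*$.*

Minima are taken over both variables $(x,i)$.

The first three lemmas are needed again in §5, so we prove them in a wider setting. In them $x,r_i\in\mathbb R^n$, and $[0,k_i]$ is replaced by a nonempty compact convex set $P_i\subset\mathbb R^n$. Write

$$H_i(\xi)=\min_{p\in P_i}\{(p-r_i)\cdot\xi+c_i(p)\},\qquad X(t)=(x(t),z(t)).$$

Let $B>0$ bound all speeds $|p-r_i|$, and let $\bar c$ bound all $c_i$. A solution of $H_i(Dw)+g=0$ is a continuous $w$ such that $H_i(\xi)+g(x)\ge0$ for $\xi\in D^+w(x)$ and $H_i(\xi)+g(x)\le0$ for $\xi\in D^-w(x)$. Solutions are stable under locally uniform convergence.

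An *$i$-path* is a Lipschitz curve $y$ with $\dot y+r_i\in P_i$ almost everywhere. We use the following fact from deterministic control. If $g$ is continuous and $w$ solves $H_i(Dw)+g=0$ on $\mathbb R^n$, then for all $x$ and $T>0$,

$$w(x)=\min\Big\{\int_0^T[g(y)+c_i(\dot y+r_i)]\,dt+w(y(T))\ :\ y\text{ an $i$-path},\ y(0)=x\Big\}.\tag{8}$$

Indeed, both sides solve the same Cauchy problem, and comparison holds in cones of dependence without any growth condition [5, Ch. III, §3]. The minimum is attained because $P_i$ and $c_i$ are convex.

**Lemma 2.2** *Let $\alpha\ge0$, let $f(x,i)$ be continuous, and let $v$ solve $\alpha v=H_i(Dv)+Av+f$. For every control,*

$$e^{-\alpha t}v(X(t))+\int_0^te^{-\alpha s}[f(X(s))+c_{z(s)}(p(s))]\,ds$$

*is a submartingale. There are a Borel map $p^*(x,i)\in P_i$ and, from each initial state, an adapted solution of $\dot x=p^*(X)-r_z$ along which it is a martingale.*

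We call this control the *feedback of $v$*.

*Proof.* Apply (8) to $v(\cdot,i)$ with $g_i=(Av+f-\alpha v)(\cdot,i)$. Along every $i$-path, the function

$$t\mapsto v(y(t),i)+\int_0^t[g_i(y)+c_i(\dot y+r_i)]\,ds$$

is nondecreasing. Call the path *calibrated* if this function is constant. Summing over the intervals between jumps gives

$$v(X(t))+\int_0^t[(f-\alpha v)(X)+c_z(p)]\,ds=v(X(0))+M(t)+D(t).\tag{9}$$

Here $M$ is the sum of the jumps of $v(X)$ minus $\int_0^tAv(X)\,ds$. The process $D$ is nondecreasing from $0$, and it vanishes if every piece of the trajectory is calibrated. Since $|x(t)-x(0)|\le Bt$, the process $M$ is a martingale. Integration by parts with $e^{-\alpha t}$ proves the first assertion.

For the second we use Krylov's selection procedure [15, Ch. 12]. By (8), the set of calibrated paths on $[0,\infty)$ starting at $x$ is nonempty. By lower semicontinuity of the cost, these sets are compact and have closed graph. They are stable under time shifts and concatenation.

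Enumerate the functionals $\int_0^\infty e^{-mt}y_l(t)\,dt$, for $m=1,2,\dots$ and $1\le l\le n$, and successively keep only their maximizers. Each step preserves compactness and Borel dependence on $x$ [15, §12.1]. It also preserves the two stability properties, as one sees by splitting the integral at a given time. By uniqueness of Laplace transforms a single path $\Phi_i(\cdot,x)$ remains. It satisfies $\Phi_i(t+s,x)=\Phi_i(s,\Phi_i(t,x))$.

Let $p^*(x,i)=r_i+\partial_t^+\Phi_i(0,x)$ where this derivative exists, and let $p^*(x,i)$ be a fixed point of $P_i$ elsewhere. Following $\Phi_{z(t)}$ between jumps solves the closed loop equation and gives $D=0$. ∎

In particular, if $(v,\lambda)$ solves (1) and $v$ is bounded below, the feedback of $v$ satisfies

$$E_{x,i}\int_0^T\ell\,dt\le\lambda T+v(x,i)-\inf v,\qquad\text{and hence}\qquad\lambda^*\le\lambda.\tag{10}$$

Let $u_\alpha^N$ be the value (4) for the truncated cost $h^N=\min(h,N)$. Put

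$$m_\alpha^N=\inf u_\alpha^N,\qquad\lambda_0=\sup\{\alpha m_\alpha^N:0<\alpha\le1,\ N>0\}.$$

**Lemma 2.3** *For continuous $h\ge0$, the function $u=u_\alpha^N$ is a bounded solution of $\alpha u=H_i(Du)+Au+h^N$, and $\lambda_0\le\lambda^*$. Under (6), each $u(\cdot,i)$ has a limit as $|x|\to\infty$. If also $N>\lambda_0$, then $u$ attains its minimum at a point $(x_0,i_0)$ with $h(x_0)\le\lambda_0$.*

*Proof.* Let $q_i=\sum_{j\ne i}q_{ij}$. Consider the map that sends $u$ to the function

$$(x,i)\mapsto\inf_y\int_0^\infty e^{-(\alpha+q_i)t}\Big[h^N(y)+c_i(\dot y+r_i)+\sum_{j\ne i}q_{ij}u(y,j)\Big]dt,$$

where $y$ runs over $i$-paths from $x$. It is a contraction on bounded continuous functions. Its fixed point solves the equation by deterministic dynamic programming, and equals $u_\alpha^N$ by Lemma 2.2. Taking expectations in (9) gives

$$E\int_0^T\ell\,dt\ge\alpha m_\alpha^NT-\|u\|_\infty$$

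for every control. Hence $\lambda_0\le\lambda^*$.

Under (6) we have $h^N=N$ outside a compact set. Since speeds are bounded, $u(x,i)$ tends at infinity to the value for the constant inventory cost $N$, which is at least $N/\alpha$. If $N>\lambda_0$, the minimum of $u$ is therefore attained. At a minimum point, $0\in D^-u$, $Au\ge0$ and $H_{i_0}(0)\ge0$. Thus $h^N(x_0)\le\alpha m_\alpha^N\le\lambda_0<N$. ∎

**Lemma 2.4** *Assume (6) and $\lambda_0<\infty$. Suppose that for some $N_0\ge\lambda_0$ the family*

$$\mathcal V=\{u_\alpha^N-m_\alpha^N:0<\alpha\le1,\ N>N_0\}$$

*is bounded and equicontinuous on compact sets. Then $\lambda^*=\lambda_0$, and the assertions of Theorem 2.1 about $u_\alpha$ hold.*

*Proof.* Fix $\alpha$. As $N\to\infty$, the functions $u_\alpha^N$ increase locally uniformly to a solution $\tilde u$ of $\alpha\tilde u=H_i(D\tilde u)+A\tilde u+h$, with $0\le\tilde u\le u_\alpha$. Since $\tilde u\ge0$, its feedback has discounted cost at most $\tilde u$. Hence $\tilde u=u_\alpha$.

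Every member of $\mathcal V$ is nonnegative and vanishes somewhere in the compact set $\{h\le\lambda_0\}\times Z$. The same holds for its compact closure $\overline{\mathcal V}$. Thus $\min u_\alpha=\lim_Nm_\alpha^N$ and $u_\alpha-\min u_\alpha\in\overline{\mathcal V}$.

Any sequence $\alpha\to0$ has a subsequence along which $u_\alpha-\min u_\alpha\to v^*\ge0$ and $\alpha\min u_\alpha\to\lambda\le\lambda_0$. By stability $(v^*,\lambda)$ solves (1). Now (10) gives $\lambda^*\le\lambda\le\lambda_0\le\lambda^*$. ∎

We return to a single product. The next lemma is the upper bound for occupation times.

**Lemma 2.5** *Let $\pi b>0$, and let $S(t)=x+\int_0^tb_{z(s)}\,ds$ be the inventory under full production. There is a constant $C$, depending only on $A$ and $b$, such that for every continuous $f\ge0$,*

$$E\int_0^\infty f(S(t))\,dt\le C\Big(f(x)+\int_x^\infty f(y)\,dy+\int_{-\infty}^xf(y)e^{\theta(y-x)}\,dy\Big).$$

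*The last integral is $0$ if $\theta=\infty$.*

*Proof.* We may assume that $f$ has compact support. If $\theta<\infty$, take a vector $\varphi>0$ with $(A-\theta\,\mathrm{diag}(b))\varphi=0$. Then $\varphi_{z(t)}e^{-\theta S(t)}$ is a positive martingale, so

$$\mathbb P(\inf S\le y)\le Ce^{\theta(y-x)},\qquad y<x.$$

If $\theta=\infty$, then $\inf S=x$. It therefore suffices to bound the left side of the lemma by $Cf(x)+CE\int_{\inf S}^\infty f$.

We have $S(t)\to\infty$ almost surely. Let $\mathcal L=\{t:S(s)>S(t)\text{ for all }s>t\}$. There is $\eta>0$ such that $\mathbb P(t\in\mathcal L\mid\mathcal F_t)\ge\eta$ on $\{b_{z(t)}>0\}$. Indeed, the chain can stay in its present state for a long time, and the later maximal fall of $S$ below its level at that moment is almost surely finite. Since $S$ is injective on $\mathcal L$, a change of variables gives

$$\eta\,E\int_0^\infty f(S)b_z^+\,dt\le E\int_{\mathcal L}f(S)|\dot S|\,dt\le E\int_{\inf S}^\infty f(y)\,dy.$$

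Also $\int_0^\infty f(S)\dot S\,dt=\int_x^\infty f\ge0$, so $\int f(S)b_z^-\,dt\le\int f(S)b_z^+\,dt$. This controls the time spent outside $Z_0=\{i:b_i=0\}$.

Let $\psi_i$ be the mean exit time of the chain from $Z_0$. Then $A\psi=-1$ on $Z_0$, and $\psi=0$ elsewhere. The process $f(S)\psi_z$ is nonnegative and constant between jumps. Compensating its jumps gives

$$E\int_0^\infty f(S)1_{\{z\in Z_0\}}\,dt\le Cf(x)+CE\int_0^\infty f(S)1_{\{z\notin Z_0\}}\,dt.\qquad∎$$

**Lemma 2.6** *Let $h\ge0$ be continuous and assume (5). Then $\lambda^*<\infty$. For $0<\alpha\le1$ and $N>0$, the numbers $\alpha u_\alpha^N(0,1)$ are bounded, and the functions $u_\alpha^N-u_\alpha^N(0,1)$ are bounded and equicontinuous on each $[-R,R]$. The bounds and the modulus depend on $h$ only through an upper bound for $I(h)$ and the restriction of $h$ to $[-R-2,R+2]$.*

*Proof.* Let $x,x'\in[-R,R]$. A *cycle* from $x$ to $x'$ consists of full production until the inventory reaches $R+1$, followed by no production until it reaches $x'$. The second phase lasts between $1/B$ and $T_R=(2R+1)/\min r_i$. To the first phase apply Lemma 2.5, with $f=h+\bar c$ cut off continuously on $[R+1,R+2]$. It follows that a cycle has expected cost at most some $C_R$, whatever the initial state of the chain.

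If cycles are repeated, at most $BT+1$ of them begin by time $T$. Hence $E\int_0^T\ell\,dt\le C_R(BT+1)$. This bounds $\lambda^*$ and $\alpha u_\alpha^N(0,1)$.

Write $u=u_\alpha^N$ and fix $j\in Z$. With conditional probability at least some $\delta_R>0$, the chain is in state $j$ throughout $[1/B,T_R]$, counted from the start of the second phase. The cycle then ends at $(x',j)$. Repeat cycles until one ends there. Lemma 2.2 and $u\ge0$ give

$$u(x,i)\le C_R/\delta_R+u(x',j).$$

This is the local bound. In particular $g_i=(Au+h^N-\alpha u)(\cdot,i)$ is uniformly bounded on $[-R,R]$.

Now let $-R\le x<y\le R$. The path from $y$ with velocity $-r_i$ in (8) gives $u(y,i)-u(x,i)\le C(y-x)$. For the opposite inequality there are three cases.

If $b_i>0$, the path from $x$ with velocity $b_i$ gives $u(x,i)-u(y,i)\le C(y-x)$. If $b_i<0$, a calibrated path from $y$ decreases to $x$ within time $(y-x)/|b_i|$, which gives the same bound.

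If $b_i=0$, run the feedback of $u$ from $(y,i)$ until the first time $\sigma$ at which $x(t)=x$ or $z(t)\notin Z_0$. Then $E\sigma\le C$, the path stays in $[x,y]$, and $\int_0^\sigma|p-r_z|\,dt\le y-x$. Compare it with the control that holds the inventory at $x$ until $\sigma$. By Lemma 2.2 and the first two cases,

$$u(x,i)-u(y,i)\le E\int_0^\sigma\big[\operatorname{osc}_{[x,y]}h+|c_z(r_z)-c_z(p)|\big]dt+C(y-x).$$

For each $\varepsilon>0$ and $j\in Z_0$ we have $|c_j(r_j)-c_j(p)|\le\varepsilon+C_\varepsilon|p-r_j|$. The right side is thus at most $C(\operatorname{osc}_{[x,y]}h+\varepsilon)+(C+C_\varepsilon)(y-x)$. ∎

The matching lower bound holds for every control.

**Lemma 2.7** *Let $b\in[-B,B]^d$ satisfy $\pi b>0$ and $\theta=\theta(b)<\infty$. Let $y(t)$ be a real adapted Lipschitz process with deterministic initial value and $-B\le\dot y\le b_{z(t)}$. Let $f\ge0$ be continuous, and let $L,R>0$ satisfy*

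$$\liminf_{T\to\infty}\frac1TE\int_0^Tf(y(t))\,dt<L,\qquad f(s)\ge2L\ \text{ for }|s|\ge R.$$

*Then $\int_{-\infty}^{-R}f(s)e^{\theta s}\,ds\le CL$, where $C$ depends only on $A,b,B,R$.*

*Proof.* Consider only times $T$ with $E\int_0^Tf(y)\,dt\le LT$. There are arbitrarily large such times, and for them $E\int_0^T1_{\{|y|\le R\}}\,dt\ge T/2$.

Let $\varphi$ and $\tilde\varphi$ be positive Perron vectors for the parameters $\theta$ and $\theta/2$. Put

$$G=\varphi_ie^{-\theta y},\qquad\tilde G=\tilde\varphi_ie^{-\theta y/2},\qquad W=G-\varepsilon\tilde G.$$

For $-B\le w\le b_i$,

$$w\,\partial_yW+AW=\theta(b_i-w)\Big(G-\frac\varepsilon2\tilde G\Big)+\varepsilon|\kappa(\theta/2)|\tilde G.$$

As a quadratic in $e^{-\theta y/2}$, the quantity $G-\varepsilon\tilde G/2$ is at least $-C\varepsilon^2$. Moreover $\kappa(\theta/2)<0$. So we can fix $\varepsilon>0$ small and $\eta>0$ such that

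$$w\,\partial_yW+AW\ge\eta\,(4\cdot1_{\{|y|\le R\}}-1).\tag{11}$$

Fix $s<-R$, and let $\nu_T(s)$ be the number of $t\in[0,T]$ with $y(t)=s$. Define successive *active intervals*: each begins at the next time at which $y\ge-R$, and ends at the following visit to $s$. They cover all times at which $|y|\le R$. At most $\nu_T(s)+1$ of them meet $[0,T]$, and their number is also bounded by a constant depending on $s$ and $T$, because $|\dot y|\le B$. On them $y\ge s$, so $|W|\le Ce^{-\theta s}$.

Sum Dynkin's formula over the active intervals, stopped at $T$. By (11),

$$\eta T\le2Ce^{-\theta s}\,(E\nu_T(s)+1).$$

On the other hand, the area formula gives

$$\int f(s)\,E\nu_T(s)\,ds=E\int_0^Tf(y)|\dot y|\,dt\le BLT.$$

Divide by $T$, let $T\to\infty$, and apply Fatou's lemma. ∎

*Proof of Theorem 2.1.* By (10), (a) implies (b).

Assume (b). Every trajectory satisfies $x(t)\le S(t)$. If $\pi b<0$, then $S(t)\to-\infty$ almost surely. If $\pi b=0$, then $S(t)/\sqrt t$ is asymptotically normal with mean $0$ and variance $\sum_{i\ne j}\pi_iq_{ij}(\phi_j-\phi_i)^2$, where $A\phi=-b$. This variance is positive by (7). In both cases $\liminf_t\mathbb P(x(t)\le-M)\ge1/2$ for every $M$. Then $Eh(x(t))\to\infty$ for every control, contrary to (b).

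Thus $\pi b>0$. If $\theta<\infty$, apply Lemma 2.7 with $f=h$ to a trajectory of finite cost. This gives $I(h)<\infty$ and proves (c).

Assume (c). Lemmas 2.3 and 2.6 verify the hypotheses of Lemma 2.4. That lemma gives (a) and the remaining assertions. ∎

## 3 Properties

The structure of the set of solutions depends on whether demand can exceed capacity.

**Theorem 3.1** *Assume (5) and (6). Let $\Lambda$ be the set of $\lambda$ for which (1) has a solution bounded below.*

*(i) If some $b_i<0$, then $\Lambda=[\lambda^*,\infty)$. For $\lambda=\lambda^*$ the solution bounded below is unique up to an additive constant.*

*(ii) If all $b_i\ge0$, then $\Lambda=\{\lambda^*\}$.*

*(iii) If some $b_i<0$, or if all $c_i$ vanish, then $u_\alpha-\min u_\alpha$ converges locally uniformly as $\alpha\to0$.*

*Proof.* By Theorem 2.1 and (10), $\min\Lambda=\lambda^*$. Let $v^*$ be a limit point given by Theorem 2.1.

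*Uniqueness in (i).* Let $b_{i_0}<0$, and let $v\ge0$ solve (1) with $\lambda=\lambda^*$. Choose $R>0$ with $h\ge\lambda^*+1$ for $|x|\ge R$, and put $R_1=R+B$. Fix $o=(y,i_0)$ with $y\le-R_1$. Let $\tau$ be the first time at which $X(t)=o$.

*Step 1: under the feedback of $v$, $E\tau<\infty$.* Let $\sigma$ be the entrance time of $x(t)$ into $[-R,R]$. Lemma 2.2 gives

$$E\sigma\le E\int_0^\sigma(\ell-\lambda^*)\,dt\le v(x,i).\tag{12}$$

Put $T=1+(R_1-y)/|b_{i_0}|$. With conditional probability bounded below, the chain is in state $i_0$ throughout $[\sigma+1,\sigma+T]$. On this event the inventory is forced down to $y$, so $\tau\le\sigma+T$. In any case $X(\sigma+T)$ lies in a fixed compact set, on which $v$ is bounded. Repeating the trial and using (12) conditionally proves the claim.

*Step 2: $w=v-v^*$ attains its minimum at $o$.* Under the same control, optional stopping gives

$$v(x,i)-v(o)=E\int_0^\tau(\ell-\lambda^*)\,dt+\lim_{t\to\infty}E[v(X(t));\tau>t].$$

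Since $u_\alpha^N$ is bounded, Lemma 2.2 also gives

$$u_\alpha^N(x,i)-u_\alpha^N(o)\le E\int_0^\tau e^{-\alpha t}\big(\ell-\alpha u_\alpha^N(o)\big)dt.$$

Let $N\to\infty$, and then $\alpha\to0$ along the sequence defining $v^*$. By dominated convergence, $v^*(x,i)-v^*(o)\le E\int_0^\tau(\ell-\lambda^*)\,dt$. Therefore

$$w(x,i)-w(o)\ge\lim_{t\to\infty}E[v(X(t));\tau>t]\ge0.$$

So $w$ equals its global minimum $w_0$ on $(-\infty,-R_1]\times\{i_0\}$. Taking $v=v^*$ also shows that

$$E[v^*(X(t));\tau>t]\to0\quad\text{under the feedback of }v^*.\tag{13}$$

*Step 3: $w=w_0$ on $(-\infty,-R_1)\times Z$.* Suppose that $w(\cdot,i)=w_0$ on this half-line. Then $Aw(\cdot,i)\ge0$ there. If the inequality were strict at some point, formula (8) for $v(\cdot,i)$ and $v^*(\cdot,i)$, with small $T$, would give $w_0>w_0$. Hence $Aw(\cdot,i)=0$, and $w(\cdot,j)=w_0$ on the half-line whenever $q_{ij}>0$. Irreducibility proves the claim.

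*Step 4: $w=w_0$ everywhere.* For $x>0$, the path with velocity $-r_i$ in (8) gives

$$r_i[v(x,i)-v(0,i)]\le\int_0^x[Av(s,i)+h(s)+\bar c]\,ds.$$

Average against $\pi$. Since $v\ge0$, we obtain $v(x,i)\le C+C\int_0^x(1+h)$. For $x>R$, inequality (12) for $v^*$ and the speed bound give

$$v^*(x,i)\ge\frac1B\int_R^x(h-\lambda^*)\ge\frac1{B(\lambda^*+2)}\int_R^x(1+h).$$

Together with Step 3, this shows that $0\le w-w_0\le C(1+v^*)$ everywhere. Under the feedback of $v^*$, the process $w(X(t))$ is a submartingale by Lemma 2.2. Thus, by (13),

$$w(x,i)-w_0\le E[w(X(t))-w_0;\tau>t]\to0.$$

*The set $\Lambda$ in (i).* Let $\lambda>\lambda^*$, and now choose $R$ with $h\ge2\lambda+2$ for $|x|\ge R$. Take a nonzero continuous $\psi\ge0$ supported in $[-1,0]$. For $m\ge R$ and $s\ge0$, put $h_{m,s}=h+s\psi(\cdot+m)$. Its optimal cost $\lambda^*(h_{m,s})$ is Lipschitz in $s$.

By Lemma 2.7 with $L=\lambda+1$, the inequality $\lambda^*(h_{m,s})\le\lambda$ implies $I(h_{m,s})\le C$, with $C$ independent of $m$ and $s$. The latter bound fails for large $s$. Hence there is $s_m$ with $\lambda^*(h_{m,s_m})=\lambda$ and $I(h_{m,s_m})\le C$.

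Theorem 2.1 gives solutions $(v_m,\lambda)$ for these costs. Each $v_m$ is nonnegative and vanishes somewhere in $\{h\le\lambda\}\times Z$. On any compact interval $h_{m,s_m}=h$ for large $m$, so the estimates of Lemma 2.6 hold there uniformly in $m$. A subsequence of $v_m$ therefore converges locally uniformly to a nonnegative solution of (1) with constant $\lambda$.

*(ii).* Let $(v,\lambda)$ solve (1), and let $M>0$. Choose $R_-<0<R_+$ such that $h(R_\pm)\ge M$, the point $R_+$ minimizes $h$ on $[R_+,\infty)$, and $R_-$ minimizes $h$ on $(-\infty,R_-]$.

Run the feedback of $v^*$ from $(0,1)$, and project the trajectory onto $[R_-,R_+]$. The projection is again a controlled trajectory, because $p=r_i$ is allowed in every state. Its running cost is at most $(1+\bar c/M)\ell(t)$, and $v$ is bounded along it. Lemma 2.2 and (10) give $\lambda\le(1+\bar c/M)\lambda^*$. Let $M\to\infty$.

*(iii).* If some $b_i<0$, all limit points coincide by (i), since each has minimum $0$. If all $b_i\ge0$ and all $c_i=0$, then $\min u_\alpha=\min h/\alpha$. Thus $u_\alpha-\min u_\alpha$ is the discounted value for the nonnegative cost $h-\min h$. It is monotone in $\alpha$, and so has only one limit point. ∎

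For convex costs we obtain the exact range of validity of the classical existence theorem.

**Theorem 3.2** *Assume (6) and (7), and let $h$ be convex. Equation (1) has a solution with every $v(\cdot,i)$ convex if and only if (5) holds, and one may then take $\lambda=\lambda^*$. For a convex solution, $v(\cdot,i)\in C^1(\mathbb R)$ if $b_i<0$, or if $b_i>0$ and $c_i$ is differentiable at $r_i$.*

*Proof.* The dynamics are linear and the costs are convex, so $u_\alpha(\cdot,i)$ is convex. Under (5), the limit points in Theorem 2.1 are therefore convex.

Conversely, let $v$ be a convex solution. Then (1) holds almost everywhere. Suppose that $\partial_xv(\cdot,i)$ is bounded near $-\infty$. By (1), $\sum_{j\ne i}q_{ij}v(x,j)\le C(1+|x|)$ there. Every component has an affine minorant, so convexity shows that $\partial_xv(\cdot,j)$ is bounded near $-\infty$ whenever $q_{ij}>0$. By irreducibility this holds for all $j$. Averaging (1) against $\pi$ then shows that $h$ is bounded near $-\infty$, contrary to (6). The same argument applies at $+\infty$. Hence $v$ is bounded below, and Theorem 2.1 gives (5).

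Finally, suppose that $v(\cdot,i)$ has one-sided derivatives $\xi_-<\xi_+$ at $x$. Put $g=Av(x,i)+h(x)-\lambda$. Approaching $x$ through points of differentiability gives $H_i(\xi_\pm)+g=0$. The viscosity inequality gives $H_i+g\le0$ on $[\xi_-,\xi_+]$. Being concave, $H_i$ is constant on this interval. So $p=r_i$ is feasible and minimizes $p\xi+c_i(p)$ for every $\xi\in(\xi_-,\xi_+)$. This is impossible in each of the two stated cases. ∎

**Remark 3.3** For continuous $h\ge0$, condition (5) gives a solution even without coercivity, although it need not be bounded below. Lemma 2.6 and the first paragraph of the proof of Lemma 2.4 show that $(u_\alpha-u_\alpha(0,1),\alpha u_\alpha(0,1))$ has limit points solving (1). These are convex if $h$ is, and the $C^1$ argument above still applies. Thus [11, Theorem 2.3] is included, as a case with $\theta=\infty$.

## 4 An application to ergodic control

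No moment or stability condition is imposed on the competing controls.

**Theorem 4.1** *Assume (6) and (7). If (5) fails, every control has infinite ergodic cost. If (5) holds, let $v$ be a solution of (1) with $\lambda=\lambda^*$ that is bounded below. Then, from every initial state, the feedback of $v$ satisfies*

$$\frac1T\int_0^T\ell\,dt\to\lambda^*\quad\text{in }L^1.$$

*Every control satisfies $\liminf_{T\to\infty}\frac1T\int_0^T\ell\,dt\ge\lambda^*$ almost surely. In particular the feedback of $v$ is optimal.*

*Proof.* The first assertion is contained in Theorem 2.1. Assume (5), and apply (9) to the bounded function $u_\alpha^N$. Its martingale satisfies $\langle M\rangle_T\le CT$, so $M(T)/T\to0$ almost surely. Hence $Y_T=\frac1T\int_0^T\ell\,dt$ satisfies $\liminf Y_T\ge\alpha m_\alpha^N$ almost surely. By Lemma 2.4, the supremum of these constants is $\lambda^*$.

Since $Y_T\ge0$, dominated convergence gives $E(\lambda^*-Y_T)^+\to0$. For the feedback of $v$, (10) also gives $\limsup EY_T\le\lambda^*$. Therefore $E|Y_T-\lambda^*|\to0$. ∎

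## 5 Several products

We now work in the setting of Lemmas 2.2–2.4, where (1) reads

$$\lambda=H_i(Dv(x,i))+Av(x,i)+h(x),\qquad x\in\mathbb R^n,\ i\in Z.\tag{14}$$

The usual production set is $P_i=\{p\ge0:\sum_lp_l\le k_i\}$. For a unit vector $e$, put $b_i(e)=\max_{p\in P_i}(r_i-p)\cdot e$. We assume

$$\pi b(e)>0\quad\text{for all unit vectors }e,\tag{15}$$

$$1+h(y)\le\exp(K|x-y|)\,(1+h(x))\quad\text{for some }K\ge1\text{ and all }x,y.\tag{16}$$

Condition (15) says that the mean demand lies in the interior of $\sum_i\pi_iP_i$. No individual Hamiltonian needs to be coercive. Conditions of type (16) are used for viscous systems in [2].

Put $\theta_*=\min_e\theta(b(e))>0$. The minimum exists because $\theta(b)>s$ is equivalent to the open condition $\kappa(s)<0$, so that $\theta$ is lower semicontinuous.

**Theorem 5.1** *Assume (6), (15) and (16). Equation (14) has a solution bounded below if and only if $\lambda^*<\infty$. In that case the assertions of Theorem 2.1 about $u_\alpha$ hold, with locally Lipschitz limit points, and so do the optimality assertions of Theorem 4.1. Moreover:*

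*(i) $\lambda^*<\infty$ if $h(x)\le C\exp(\gamma|x|)$ for some $0<\gamma<\theta_*$;*

*(ii) $\lambda^*=\infty$ if $\theta_*<\infty$ and $\liminf_{|x|\to\infty}h(x)\exp(-\theta_*|x|)>0$.*

The proof rests on an inequality of Harnack type. We obtain it by doubling the variables, with a corrector for the chain in the spirit of Evans's perturbed test functions [10].

**Lemma 5.2** *Assume (6), (15), (16) and $\lambda_0<\infty$. There are constants $C$ and $N_0\ge\lambda_0$ such that $v=u_\alpha^N-m_\alpha^N$ satisfies*

$$v(y,i)+C\le\exp(2K|x-y|)\,(v(x,i)+C)$$

*for all $x,y,i$, all $0<\alpha\le1$ and all $N>N_0$.*

*Proof.* Choose $\delta>0$ with $\pi b(e)\ge4\delta$ for all $e$. Approximate each $b_i$ within $\delta$ by a smooth function $\tilde b_i$ on the unit sphere. Let $\phi(e,i)$ be a smooth solution of $A\phi=\tilde b-\pi\tilde b$. Then

$$-b_i(e)+A\phi(e,i)\le-2\delta.\tag{17}$$

Fix $M>(\lambda_0+1)/\delta$, and put

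$$N_0=2\big[\lambda_0+1+M(B+\max|A\phi|)\big].$$

Choose $R$ with $h>N_0$ for $|x|\ge R$. Choose a bounded $C^1$ map $\chi:\mathbb R^n\to\mathbb R^n$ with $\|D\chi\|\le1$ and $\chi(x)=x$ for $|x|\le R$. Put

$$\Gamma(x,e,i)=L+M[\chi(x)\cdot e+\phi(e,i)].$$

The constant $L$ is fixed below, and is large enough that $\Gamma\ge L/2>0$.

For $x\ne y$ write $\rho=|y-x|$, $e=(y-x)/\rho$ and $\varepsilon=\exp(2K\rho)-1$. Define

$$\Psi(x,y,i)=v(y,i)-(1+\varepsilon)v(x,i)-\varepsilon\Gamma(x,e,i),$$

and extend $\Psi$ continuously by $0$ to the diagonal. It suffices to prove $\Psi\le0$, for then $C=\sup\Gamma$ works.

Suppose that $\sup\Psi>0$. Since $v$ is bounded and nonnegative, $\rho$ is bounded on $\{\Psi>0\}$. Since $v(\cdot,i)$ has a limit at infinity, the supremum is attained at some $(x,y,i)$ with $x\ne y$.

Let $\varepsilon'=2K(1+\varepsilon)$, and let $\nabla_e$ denote the gradient on the sphere. Put

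$$\xi=\varepsilon'(v(x,i)+\Gamma)e+\frac\varepsilon\rho\nabla_e\Gamma,\qquad\zeta=\xi-\varepsilon M\,D\chi(x)^{\mathsf T}e.$$

Maximality in $y$, in $x$ and in $i$ gives, respectively,

$$\xi\in D^+v(y,i),\qquad\frac\zeta{1+\varepsilon}\in D^-v(x,i),\qquad Av(y,i)-(1+\varepsilon)Av(x,i)\le\varepsilon MA\phi(e,i).$$

We need three further inequalities. Since $c_i\ge0$,

$$(1+\varepsilon)H_i\big(\zeta/(1+\varepsilon)\big)\ge H_i(\zeta).$$

If $p$ attains the minimum in $H_i(\zeta)$ and $w=p-r_i$, then

$$H_i(\xi)-H_i(\zeta)\le w\cdot(\xi-\zeta)=\varepsilon M\,e\cdot D\chi(x)w.$$

Finally, $h^N$ satisfies (16), and $\exp(K\rho)\le1+\varepsilon/2$. Hence

$$h^N(y)-(1+\varepsilon)h^N(x)\le\tfrac\varepsilon2\,(1-h^N(x)).$$

The function $v$ solves $\alpha v+\alpha m_\alpha^N=H_i(Dv)+Av+h^N$. From its viscosity inequality at $y$, subtract $1+\varepsilon$ times the one at $x$. The resulting left side is at least $-\varepsilon\lambda_0$, because $\Psi>0$. After division by $\varepsilon$ we get

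$$\tfrac12h^N(x)\le\lambda_0+1+M\big[e\cdot D\chi(x)w+A\phi(e,i)\big].\tag{18}$$

The right side is at most $N_0/2$. Therefore $|x|<R$, and $D\chi(x)$ is the identity.

We have $\varepsilon'\ge\max(1,\varepsilon,\varepsilon/\rho)$. So $\zeta=\varepsilon'(te+a)$, where $t\ge L/2$ and $|a|\le C_1$, with $C_1$ independent of $L$, $\alpha$ and $N$. Comparing $p$ with a point attaining $b_i(e)$ gives

$$t\,(w\cdot e+b_i(e))\le2BC_1+\bar c.$$

Take $L\ge2(2BC_1+\bar c)/\delta$. Then $w\cdot e\le-b_i(e)+\delta$. By (17), the right side of (18) is at most $\lambda_0+1-M\delta<0$. This is a contradiction. ∎

*Proof of Theorem 5.1.* A solution bounded below gives $\lambda^*<\infty$ by (10). Conversely, suppose only that $\lambda_0<\infty$, which follows from $\lambda^*<\infty$ by Lemma 2.3.

Each $v=u_\alpha^N-m_\alpha^N$ with $N>N_0$ vanishes at a point $(x_0,i_0)$ of a fixed compact set. By Lemma 5.2, $v(\cdot,i_0)$ is locally bounded and locally Lipschitz, uniformly in $\alpha$ and $N$. Suppose that $v(\cdot,i)$ has this property. At a point of differentiability in the unit ball, the equation bounds $\sum_{j\ne i}q_{ij}v(x,j)$. By Lemma 5.2, $v(\cdot,j)$ then has the property whenever $q_{ij}>0$.

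By irreducibility, Lemma 2.4 applies. It gives $\lambda^*=\lambda_0$ and the required solutions. The proof of the optimality assertions in Theorem 4.1 is unchanged.

(i) The Perron eigenvalue of $A-\gamma\,\mathrm{diag}\,b(e)$ is negative. It and its normalized eigenvector are continuous in $e$. Smoothing the eigenvector gives a smooth $\varphi(e,i)>0$ and a constant $\eta>0$ with $A\varphi-\gamma b_i(e)\varphi\le-2\eta$.

Let $W$ be a $C^1$ function equal to $M\exp(\gamma|x|)\varphi(x/|x|,i)$ for $|x|\ge1$. For large $|x|$,

$$H_i(DW)+AW\le-M\eta\exp(\gamma|x|)+\bar c.$$

If $M$ is large, it follows that $H_i(DW)+AW+h\le C'$ everywhere. The viscosity inequality at a maximum point of $u_\alpha^N-W$ gives $\alpha m_\alpha^N\le C'$. Thus $\lambda_0<\infty$, and the first part of the proof gives $\lambda^*<\infty$.

(ii) Take $e$ with $\theta(b(e))=\theta_*$. For every control, $y(t)=-e\cdot x(t)$ satisfies $-B\le\dot y\le b_{z(t)}(e)$. If the control had finite cost, Lemma 2.7 would apply to $f(s)=\exp(\theta_*|s|)$, for suitable $L$ and $R$. But the integral in that lemma diverges for this $f$. ∎

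## 6 Examples

**Example 6.1** Let $Z=\{1,2\}$, $q_{12}=q_{21}=1$, $r_i=i$, $k_i=k$ and $c_i=0$. The case $k=3$, $h(x)=x^2$ is the example of [11]. Let $h$ satisfy (6).

For $k\le3/2$ there is no solution bounded below. For $k\ge2$ there is one, however fast $h$ grows. For $3/2<k<2$,

$$\det(A-s\,\mathrm{diag}(b))=s(2k-3)-s^2(k-1)(2-k),\qquad\text{so}\qquad\theta=\frac1{2-k}-\frac1{k-1}.$$

Take $h(x)=e^{3|x|/2}(1+|x|)^{-\beta}$. A solution bounded below exists exactly when $k>5/3$, or when $k=5/3$ and $\beta>1$. The criterion thus also decides the critical exponential rate.

**Example 6.2** Uniqueness can fail when all $b_i\ge0$. Let $d=1$, $r_1=1$, $k_1=2$, $c_1=0$ and $h(x)=(x^2-1)^2$. Equation (1) becomes $\lambda=-|v'|+h$. Both functions $v_\pm(x)=\big|\int_{\pm1}^xh\big|$ are nonnegative $C^1$ solutions with $\lambda=\lambda^*=0$, and their difference is not constant.

**Example 6.3** For two products, (16) cannot simply be omitted from Theorem 5.1. Use the chain of Example 6.1, with $c_i=0$, $r_1=r_2=(1,1)$, $P_1=\{p\ge0:p_1+p_2\le6\}$ and $P_2=\{0\}$. Let

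$$h(x)=|x|^2+(x_1-x_2)^2e^{|x|^2}.$$

Conditions (6) and (15) hold. On the diagonal, controls with $p_1=p_2$ form a single product system satisfying (5). Hence $\lambda^*<\infty$.

From $x=(1,0)$ and $i=2$, however, the chain stays in state $2$ up to time $t$ with probability $e^{-t}$. Every control therefore has $Eh(x(t))\ge e^{t^2-t}$. By (10), equation (14) has no solution bounded below.
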